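# Maximum norm bounds of optimal order for the multipliers of a stabilized SQP method for obstacle problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The stabilized sequential quadratic programming (SQP) method in function spaces confines a copy of its Lagrange multiplier to a box $0\le z\le z_{\max}$. We ask whether this box can be chosen so that it never acts, provided that the exact multiplier is bounded. We answer the question for second-order elliptic obstacle problems with a quadratic objective and exactly solved subproblems. Starting from zero, the $k$th untruncated multiplier exceeds the exact one in the maximum norm by a factor of at most $1+\log(\sigma_{k-1}\sum_{j<k}\sigma_j^{-1})$, where $\sigma_j$ are the penalty parameters. For non-increasing parameters, this bound is optimal up to a universal constant, and the multipliers remain bounded for all such problems if and only if the parameters decrease geometrically. Under the halving rule of the method, the factor is less than $1.607$. With a constant parameter, the multipliers can be unbounded although the exact one is continuous. For arbitrary parameters, they are uniformly exponentially integrable.

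**KEYWORDS**

Augmented Lagrangian method; Lagrange multiplier; maximum norm estimate; obstacle problem; safeguard; stabilized SQP method

**AMS CLASSIFICATION**

49J40; 49M37; 65K15; 90C48

## 1. Introduction

This paper deals with the obstacle problem

$$\begin{aligned}&\underset{u\in H_0^1(\Omega)}{\text{Minimize}}&& f(u):=\tfrac12\langle Au,u\rangle-\langle g,u\rangle\\ &\text{subject to}&& u\ge\psi\ \text{ in }\Omega,\end{aligned}\tag{1}$$

where $A$ is a second-order elliptic operator specified in Section 2. We write $u_*$ for the solution and $z_*:=Au_*-g$ for the Lagrange multiplier.

Problem (1) is the first application of the stabilized SQP method of Yamakawa [13]. Besides the multiplier $z_k$, that method carries a second multiplier $\bar z_k$ in the box $D:=\{z\in L^2(\Omega);0\le z\le z_{\max}\}$. The augmented Lagrangian method of Kanzow, Steck, and Wachsmuth [4] has a safeguard of the same kind. With exact Hessians and exactly solved subproblems, the stabilized SQP method for (1) reads

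$$Au_{k+1}-g=z_{k+1}=\Big[\bar z_k-\frac{u_{k+1}-\psi}{\sigma_k}\Big]_+,\qquad \bar z_{k+1}=\min\{z_{k+1},z_{\max}\}.\tag{2}$$

For $z_{\max}=\infty$, this is the classical method of multipliers.

The safeguard is meant for degenerate problems, and one expects a large box to be idle when $z_*$ is bounded. In finite dimensions, this follows from the convergence of the multipliers. In function spaces it does not, because $D$ has no interior point in $L^2(\Omega)$. We therefore ask: *if $z_*$ is bounded, do the computed multipliers stay in a box, and how large must that box be?*

The existing theory measures multipliers in weaker norms. The global results in [1, 4, 13] give boundedness and weak or weak* convergence in $L^2(\Omega)$ or $H^{-1}(\Omega)$, and the proximal point theory [2, 10] works in $L^2(\Omega)$. The local results for stabilized SQP methods need a Fredholm constraint derivative and a finitely generated cone [12], or the strict Robinson condition [14]. These assumptions fail for (1) when the constraint is posed in $L^2(\Omega)$. Maximum norm estimates are classical for a single penalized problem [3, 6, 9]. The truncation argument behind them gives $\|z_{k+1}\|_\infty\le\|z_k\|_\infty+\|z_*\|_\infty$, which allows linear growth in $k$. We are not aware of a better bound in the literature.

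The purpose of this paper is to determine the true order of growth. Suppose that $z_*\in L^\infty(\Omega)$, $z_0=\bar z_0=0$, and $z_{\max}=\infty$, and let

$$Q_k:=\sigma_{k-1}\sum_{j=0}^{k-1}\frac1{\sigma_j}.\tag{3}$$

We prove the following for iteration (2).

- (i) For all positive parameters, $\|z_k\|_\infty\le(1+\log Q_k)\|z_*\|_\infty$, and $\{z_k\}$ is uniformly exponentially integrable. If $\sigma_{k+1}\le\sigma_k/2$, as in [13], then $\|z_k\|_\infty\le1.607\|z_*\|_\infty$. These factors do not depend on the dimension, the domain, the operator, or the obstacle.
- (ii) For each $k$ and all non-increasing parameters, a smooth obstacle on a suitable interval attains the factor $1+\log Q_k$ up to a universal constant.
- (iii) A prescribed non-increasing sequence $\{\sigma_k\}$ keeps $\{z_k\}$ bounded in $L^\infty(\Omega)$ for all these problems if and only if it decreases geometrically. Otherwise, there is a counterexample on $(0,1)$ in which $z_*$ is continuous and $\psi\in W^{2,p}(0,1)$ for all $p<\infty$.

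Thus the halving of $\sigma_k$ in [13] makes the box compatible with the iteration, whereas for a constant parameter no box need be large enough.

Section 2 gives the setting and basic properties of the iteration. Sections 3 and 4 prove the upper and lower bounds, respectively. Section 5 contains applications, including one with a nonconvex objective, and Section 6 concludes the paper.

We use the following notation. The norm of $L^p$ is $\|\cdot\|_p$, the inner product of $L^2$ is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $H^{-1}$ and $H_0^1$. We write $[r]_+:=\max\{r,0\}$. The measure and the characteristic function of a set $K$ are $|K|$ and $1_K$. Pointwise relations hold almost everywhere, inequalities in $H^{-1}$ are tested with nonnegative functions, and empty sums are zero.

## 2. Preliminaries

### 2.1. Problem setting

Let $\Omega\subset\mathbb R^n$ be bounded and open, $g\in H^{-1}(\Omega)$, and $\psi\in H_0^1(\Omega)$. The operator $A$ is given by

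$$\langle Au,v\rangle=a(u,v):=\int_\Omega(M\nabla u\cdot\nabla v+c\,uv)\,dx,$$

where $M$ is symmetric, bounded, measurable, and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. The norm dual to $a(\cdot,\cdot)^{1/2}$ is denoted by $\|\cdot\|_*$.

We assume that $z_*\in L^\infty(\Omega)$ and set $w:=u_*-\psi$. The Karush-Kuhn-Tucker conditions of (1) are then $z_*\ge0$, $w\ge0$, and $z_*w=0$.

### 2.2. The stabilized SQP iteration

For problem (1), the subproblem of [13] is

$$\begin{aligned}&\underset{\xi,\zeta}{\text{Minimize}}&&\langle f'(u_k),\xi\rangle+\tfrac12\langle f''(u_k)\xi,\xi\rangle+\tfrac{\sigma_k}2\|\zeta\|_2^2\\ &\text{subject to}&&u_k+\xi-\psi+\sigma_k(\zeta-\bar z_k)\ge0.\end{aligned}\tag{4}$$

Minimizing first over $\zeta$ and setting $(u_{k+1},z_{k+1}):=(u_k+\xi,\zeta)$ gives (2).

Let $\tau_k:=1/\sigma_k$ and $e_k:=u_k-u_*$, and let $0\le z_0\in L^\infty(\Omega)$. Until the safeguard acts for the first time, (2) coincides with

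$$Ae_{k+1}=z_{k+1}-z_*,\qquad z_{k+1}=[z_k-\tau_k(w+e_{k+1})]_+.\tag{5}$$

This is the iteration studied in Sections 3 and 4. We define $T_k:=\sum_{j<k}\tau_j$ and, whenever $k$ is fixed, $S_j:=T_k-T_j$.

The second equation of (5) is Lindley's recursion [7]. With $v_j:=w+e_j$, induction gives

$$z_l\ge z_j-\sum_{i=j}^{l-1}\tau_iv_{i+1}\qquad(j\le l),\tag{6}$$

$$z_k=\max\Big\{z_0-\sum_{i=0}^{k-1}\tau_iv_{i+1},\ \max_{1\le j\le k}\Big(-\sum_{i=j}^{k-1}\tau_iv_{i+1}\Big)\Big\}.\tag{7}$$

The next two lemmas are standard proximal point estimates; compare [2, 10]. Appendix A contains their proofs.

**Lemma 1.** *Let (5) hold, and let $\Phi_j:=\frac12a(e_j,e_j)+(w,z_j)$ for $j\ge1$. Then $\{\Phi_j\}$ is non-increasing, $\sum_j\tau_j\Phi_{j+1}\le\frac12\|z_0-z_*\|_2^2$, and*

$$\|z_{j+1}-z_j\|_2\le\frac{\tau_j}{T_{j+1}}\|z_0-z_*\|_2.$$

**Lemma 2.** *Let (5) hold. Suppose that $\hat z_0=z_0$ and that $\hat e_j\in H_0^1(\Omega)$, $\rho_j\in H^{-1}(\Omega)$, and $\hat z_j,r_j\in L^2(\Omega)$ satisfy*

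$$A\hat e_{j+1}=\hat z_{j+1}-z_*+\rho_{j+1},\qquad\hat z_{j+1}=[\hat z_j-\tau_j(w+\hat e_{j+1}+r_{j+1})]_+$$

*for $j<k$. Then*

$$\|\hat z_k-z_k\|_2\le\sum_{j<k}\tau_j\|r_{j+1}\|_2+\Big(\sum_{j<k}\tau_j\|\rho_{j+1}\|_*^2\Big)^{1/2}.$$

## 3. Upper bounds for the multipliers

The map $z_k\mapsto z_{k+1}$ does not preserve order, so a comparison argument cannot be applied step by step. Instead, we apply a maximum principle to all the sums in (7) at once. The tool is an integrated form of Kato's inequality [5].

**Lemma 3.** *For $j=0,\dots,m$, let $W_j\in H_0^1(\Omega)$ and $h_j\in L^2(\Omega)$ satisfy $AW_j\le h_j$, and let $\omega_j\ge0$ be constants. Define $O:=\{\max_j(W_j-\omega_j)>0\}$. Let $h\in L^1(\Omega)$, and suppose that $h_j(x)\le h(x)$ whenever $x\in O$ and $j$ attains this maximum at $x$. Then $\int_Oh\,dx\ge0$.*

*Proof.* Let $\chi_\varepsilon$ be the convolution of $y\mapsto[\max_j(y_j-\omega_j)-2\varepsilon]_+$ with a smooth probability density supported in the $\varepsilon$-ball of $\mathbb R^{m+1}$. This function is convex, has bounded second derivatives, and vanishes near $0$. Moreover, $0\le\partial_j\chi_\varepsilon\le1$.

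Let $W:=(W_0,\dots,W_m)$ and $\theta_j:=\partial_j\chi_\varepsilon(W)\in H_0^1(\Omega)$. By convexity,

$$\sum_ja(W_j,\theta_j)=\int_\Omega\Big(\sum_{i,j}\partial_{ij}\chi_\varepsilon(W)\,M\nabla W_j\cdot\nabla W_i+c\,W\cdot\nabla\chi_\varepsilon(W)\Big)dx\ge0.\tag{8}$$

Hence $\int_\Omega\sum_j\theta_jh_j\,dx\ge0$. Outside $O$, all $\theta_j$ vanish. At a fixed point of $O$ and for small $\varepsilon$, the vector $(\theta_j)$ is a probability vector supported on the maximizing indices, so that $\sum_j\theta_jh_j\le h$. The integrands are dominated by $\sum_j|h_j|$, and Fatou's lemma gives the assertion as $\varepsilon\to0$. □

The following proposition is the main estimate. It requires only an inequality in place of the first equation of (5).

**Proposition 1.** *Let $F,F_0\ge0$ be constants, $0\le w\in L^2(\Omega)$, and $0\le z_0\le F_0$. Suppose that $e_j\in H_0^1(\Omega)$ and $z_j\in L^2(\Omega)$ satisfy*

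$$Ae_{j+1}\ge z_{j+1}-F1_{\{w=0\}},\qquad z_{j+1}=[z_j-\tau_j(w+e_{j+1})]_+$$

*for $j<k$. Then, for every $m\in\{0,\dots,k-1\}$,*

$$\int_\Omega\Big[z_k-F_0-F\Big(1+\sum_{j<m}\frac{\tau_j}{S_j}\Big)\Big]_+dx\le\int_\Omega\max_{m<j\le k}(z_k-z_j)\,dx.\tag{9}$$

*Proof.* Let $X$ and $Y$ be the integrands on the left and right sides of (9). Both are nonnegative. For $0\le j\le m$, define

$$W_j:=-\sum_{i=j}^{k-1}\tau_ie_{i+1},\qquad h_j:=S_jF1_{\{w=0\}}-\sum_{i=j}^{k-1}\tau_iz_{i+1},\qquad\omega_j:=F\Big(1+\sum_{i=j}^{m-1}\frac{\tau_i}{S_i}\Big).$$

Then $AW_j\le h_j$ and $X=[z_k-F_0-\omega_0]_+$. Changing the order of summation yields

$$\sum_{i=j}^{m-1}\tau_i(\omega_j-\omega_{i+1})=F\sum_{l=j}^{m-1}\frac{\tau_l}{S_l}(S_l-S_m)=S_jF-S_m\omega_j.\tag{10}$$

Let $O$ be as in Lemma 3. Consider a point of $O$ and a maximizing index $j$ at that point. We claim that

$$h_j\le S_m(Y-X).\tag{11}$$

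Note that $z_{i+1}\ge z_k-Y$ for $m\le i<k$. If $w>0$, then $h_j\le-S_m(z_k-Y)$, and (11) follows from $z_k\ge X$.

If $w=0$, then (6) and the maximality of $j$ give

$$z_{i+1}\ge W_j-W_{i+1}\ge\omega_j-\omega_{i+1}\qquad(j\le i<m).$$

It follows from (10) that $h_j\le S_m(\omega_j-z_k+Y)$. By (6), we also have $z_k\ge W_j>\omega_j$. Since $\omega_j\le\omega_0$, this implies $z_k-\omega_j\ge X$, and (11) is proved. Lemma 3 now gives $\int_OX\,dx\le\int_OY\,dx$.

It remains to show that $X\le Y$ outside $O$. There, the terms of (7) with starting index $j\le m$ are at most $F_0+W_j\le F_0+\omega_0$, because $w\ge0$. By (6), the terms with $j>m$ are at most $z_k-z_j\le Y$. Thus $z_k\le\max\{F_0+\omega_0,Y\}$, and hence $X\le Y$. □

Two choices of $m$ lead to the main upper bounds.

**Theorem 1.** *Let $z_*\in L^\infty(\Omega)$, and let (5) hold with arbitrary positive parameters. Then, for $k\ge1$,*

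$$\|z_k\|_\infty\le\|z_0\|_\infty+\Gamma_k\|z_*\|_\infty,\qquad\Gamma_k:=\sum_{j=0}^{k-1}\frac{\tau_j}{\tau_j+\dots+\tau_{k-1}}\le1+\log Q_k.\tag{12}$$

*If $\sigma_{j+1}\le\sigma_j/2$ for all $j$, then $\Gamma_k$ is less than the Erdős–Borwein constant*

$$E:=\sum_{i=1}^\infty\frac1{2^i-1}=1.6066\ldots.$$

*Moreover, for arbitrary positive parameters and $k\ge0$,*

$$-\sigma_k\|z_*\|_\infty\le u_{k+1}-u_*\le\sigma_k\|z_k\|_\infty.\tag{13}$$

*Proof.* Let $F:=\|z_*\|_\infty$ and $F_0:=\|z_0\|_\infty$. Since $z_*\le F1_{\{w=0\}}$, Proposition 1 applies. For $m=k-1$, the right side of (9) vanishes, which proves the first inequality of (12). The second follows from $Q_k=S_0/S_{k-1}$ and

$$\tau_j/S_j\le\log(S_j/S_{j+1})\qquad(j<k-1).\tag{14}$$

Under the halving condition, $S_j\ge(2^{k-j}-1)\tau_j$, and hence $\Gamma_k<E$.

On $\{e_{k+1}<-\sigma_kF\}$ we have $z_{k+1}\ge z_*$. Indeed, $z_{k+1}>F$ where $w=0$, and $z_*=0$ elsewhere. Testing (5) with $[-e_{k+1}-\sigma_kF]_+$ shows that this function is zero. On $\{e_{k+1}>\sigma_k\|z_k\|_\infty\}$ we have $z_{k+1}=0\le z_*$, and testing with $[e_{k+1}-\sigma_k\|z_k\|_\infty]_+$ completes the proof of (13). □

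**Theorem 2.** *Let $z_*\in L^\infty(\Omega)$, and let (5) hold with arbitrary positive parameters. Then, for all $k\ge1$ and $t>0$,*

$$\int_\Omega\big[z_k-\|z_0\|_\infty-(1+t)\|z_*\|_\infty\big]_+dx\le\frac{|\Omega|^{1/2}\|z_0-z_*\|_2}{e^t-1}.\tag{15}$$

*In particular, if $z_0=0$, $z_*\ne0$, and $0<\gamma<1$, then $\int_\Omega\exp(\gamma z_k/\|z_*\|_\infty)\,dx\le C_\gamma|\Omega|$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $m<k$ be the largest index with $S_m\ge e^{-t}T_k$. By (14), $\sum_{j<m}\tau_j/S_j\le t$. Since $S_{m+1}<e^{-t}T_k$, Lemma 1 yields

$$\Big\|\max_{m<j\le k}(z_k-z_j)\Big\|_2\le\sum_{j=m+1}^{k-1}\|z_{j+1}-z_j\|_2\le\frac{S_{m+1}}{T_{m+1}}\|z_0-z_*\|_2\le\frac{\|z_0-z_*\|_2}{e^t-1}.$$

Hence (15) follows from (9).

For the last assertion, let $y:=z_k/\|z_*\|_\infty$. By (15), the mean value of $[y-\lambda]_+$ is at most $(e^{\lambda-1}-1)^{-1}$ for $\lambda>1$. It remains to integrate the inequality

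$$e^{\gamma y}\le e^{2\gamma}(1+\gamma[y-2]_+)+\gamma^2\int_2^\infty e^{\gamma\lambda}[y-\lambda]_+\,d\lambda$$

over $\Omega$. □

**Remark 1.** For a constant parameter, $\Gamma_k=1+\frac12+\dots+\frac1k$. Since the parameters in Theorems 1 and 2 are arbitrary, they may also be chosen adaptively.

## 4. Lower bounds for the multipliers

Throughout this section, $n=1$, $A=-d^2/dx^2$, $g=0$, and $z_0=0$.

We choose a contact set on which $A^{-1}$ is close to a Volterra operator. Iterations built from the Volterra operator are known to be unstable in $L^p$ for $p\ne2$; see [8]. That linear fact does not suffice here, because the projection in (5) removes large negative oscillations. We need a solution that becomes large and positive while staying bounded below.

### 4.1. A finite dimensional model

For $\mu\in(0,1]$, we call positive numbers $\tau_0,\dots,\tau_{k-1}$ a *$\mu$-partition* if $T_k=1$ and $\max_j\tau_j\le\mu^2$.

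**Lemma 4.** *For each $\mu\in(0,1]$, there are $N\ge1$ and $\beta_0,\dots,\beta_N>0$ with the following property. Let $(Bd)_l:=\sum_{m=l}^N\beta_md_m$ for $l=0,\dots,N$. For every $\mu$-partition, there is $b\in[0,130]^{N+1}$ such that the solution of*

$$z^0=0,\qquad z^{j+1}=z^j-\tau_jB(z^{j+1}-b)\tag{16}$$

*satisfies $z^j_l\ge2T_j$ for all $j\le k$ and all $l$, and $z^k_0\ge20+\log(1/\mu)$.*

*Proof.* For $s,h\ge0$, let

$$\Theta(s,h):=\int_\mu^1\cos\Big(s\xi+\frac h\xi\Big)\frac{d\xi}\xi.$$

We use van der Corput's lemma [11, Lemma 4.4]: if a real function satisfies $\phi''\ge1$ on an interval, then the integral of $e^{\mathrm i\phi}$ over that interval has modulus at most $8$.

After the substitution $\xi=e^t$, the phase $\phi(t)=se^t+he^{-t}$ satisfies $\phi''=\phi\ge0$. The set $\{\phi\le1\}$ is an interval, possibly empty, on which the cosine is positive. Its complement consists of at most two intervals. If $h=1$, then $\phi\ge1$ for all $t\le0$. Therefore

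$$\Theta(s,h)\ge-16,\qquad|\Theta(s,1)|\le8.\tag{17}$$

Let $\eta>0$. The operator $(Py)_l:=\eta\sum_{m\ge l}y_m$ is bounded on the space of sequences $(y_l)_{l\ge0}$ with norm $\sup_le^{\eta^2l/2}|y_l|$. Put $\varrho(\xi):=\exp(-\eta^2+\mathrm i\eta\xi)$. The sequence $(\varrho(\xi)^l)_l$ is an eigenvector of $P$ with eigenvalue $\nu(\xi):=\eta/(1-\varrho(\xi))$, and $\nu(\xi)\to\mathrm i/\xi$ uniformly on $[\mu,1]$ as $\eta\to0$. Define

$$y_l:=\operatorname{Re}\int_\mu^1\varrho(\xi)^l\frac{d\xi}\xi,\qquad\Pi_j:=\prod_{r=j}^{k-1}(1+\tau_rP).$$

Then

$$(\Pi_jy)_l=e^{-\eta^2l}\operatorname{Re}\int_\mu^1e^{\mathrm i\eta l\xi}\prod_{r=j}^{k-1}(1+\tau_r\nu(\xi))\frac{d\xi}\xi.\tag{18}$$

Since $|1+\mathrm is-e^{\mathrm is}|\le s^2/2$ and $\sum_r\tau_r^2\le\mu^2$, we have, for $\xi\in[\mu,1]$,

$$\Big|\prod_{r=j}^{k-1}\Big(1+\frac{\mathrm i\tau_r}\xi\Big)-e^{\mathrm iS_j/\xi}\Big|\le e^{\mu^2/(2\xi^2)}-1\le\frac{\mu^2}{\xi^2}.$$

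The integral of the right side against $d\xi/\xi$ is at most $1/2$. The derivative of $\nu\mapsto\prod_r(1+\tau_r\nu)$ has modulus at most $e^{|\nu|}$. Hence we can fix $\eta$, depending only on $\mu$, so that the real part of the integral in (18) differs from $\Theta(\eta l,S_j)$ by at most $1$.

Let $y^N$ be obtained from $y$ by setting the entries with $l\ge N$ to zero. Then $y^N\to y$ in the weighted norm, and $\|\Pi_j\|\le e^{\|P\|}$. By (17), we can fix $N$ and $C_1$, depending only on $\mu$, so that $d^j:=\Pi_jy^N$ satisfies

$$d^j_l\ge-18,\qquad|d^0_l|\le10,\qquad|d^j_l-d^0_l|\le C_1T_j,\qquad d^k_0=\log(1/\mu).\tag{19}$$

Moreover, $d^j_l=0$ for $l\ge N$, and we regard $d^j$ as a vector in $\mathbb R^{N+1}$.

Set $\beta_l:=\eta$ for $l<N$ and $\beta_N:=\beta:=\max\{1,C_1,2N\eta\}$. Since $d^j_N=0$, we have $(1+\tau_jB)d^{j+1}=d^j$. Let $B_0$ be the matrix $B$ with $\beta_N$ replaced by zero, let $\mathbf 1:=(1,\dots,1)$, and put $\varphi:=\sum_{r\ge0}(B_0/\beta)^r\mathbf 1$. Then $1\le\varphi_l\le2$, $\varphi_N=1$, and $B\varphi=B_0\varphi+\beta\mathbf 1=\beta\varphi$.

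With $\pi_j:=\prod_{r<j}(1+\beta\tau_r)^{-1}$, the vectors

$$b:=60\varphi-d^0,\qquad z^j:=60(1-\pi_j)\varphi+d^j-d^0$$

satisfy (16), and $50\le b_l\le130$. From $\pi_j\le(1+\beta T_j)^{-1}$ and (19), we obtain

$$1-\pi_j\ge\tfrac12\min\{1,\beta T_j\},\qquad d^j_l-d^0_l\ge-28\min\{1,\beta T_j\}.$$

Thus $z^j_l\ge2\min\{1,\beta T_j\}\ge2T_j$ and $z^k_0\ge30+\log(1/\mu)-10$. □

### 4.2. Realization by an obstacle

We first turn the model into an approximate solution of (5) with bounded support.

**Lemma 5.** *Let $\mu\in(0,1]$ and $\alpha>0$. There are $\ell>0$, an interval $I\subset(0,\ell)$ of positive length, and a nonnegative $w^\circ\in C^\infty([0,\infty))$, equal to $s^2$ near $0$ and on $[\ell,\infty)$, with the following property. For every $\mu$-partition, there are $b^\circ\in C_c^\infty(0,\ell)$, $e_j^\circ\in H_0^1(0,\ell)$, and $z_j^\circ,q_j^\circ,r^\circ\in L^2(0,\ell)$ whose extensions by zero satisfy*

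$$-(e_j^\circ)''=z_j^\circ-b^\circ+(q_j^\circ)',\qquad z_{j+1}^\circ=[z_j^\circ-\tau_j(w^\circ+e_{j+1}^\circ+r^\circ)]_+,\qquad z_0^\circ=0\tag{20}$$

*on $(0,\infty)$, and*

- (i) *$0\le b^\circ\le130\alpha$ and $b^\circ w^\circ=0$;*
- (ii) *$\|q_j^\circ\|_2\le\delta$ and $\|r^\circ\|_2\le\delta$, where $\delta:=\alpha|I|^{1/2}/4$;*
- (iii) *$z_k^\circ\ge\alpha(19+\log(1/\mu))$ on $I$.*

*Proof.* Take $N$, $\beta_l$, $b$, and $z^j$ from Lemma 4. For large $R$, let

$$x_l:=R^{N+1-l},\qquad I_l:=[x_l,\ x_l+\beta_l/x_l],\qquad K:=I_0\cup\dots\cup I_N\subset(0,2x_0).$$

These intervals are disjoint. Let $G_R$ be the integral operator on $L^\infty(K)$ with kernel $\min\{s,t\}$. Uniformly for $s\in I_l$ and $t\in I_m$, as $R\to\infty$,

$$|I_m|\min\{s,t\}\to\begin{cases}\beta_m&\text{if }m\ge l,\\0&\text{if }m<l.\end{cases}$$

Identify $L^\infty(K)$ with $L^\infty(0,1)^{N+1}$ by affine parametrizations, and identify vectors with piecewise constant functions. Then $G_R$ converges in operator norm to $\bar B$, where $(\bar Bd)_l:=\sum_{m\ge l}\beta_m\int_0^1d_m$.

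The spectrum of $\bar B$ is $\{0,\beta_0,\dots,\beta_N\}$. Hence, for large $R$ and all $\tau\in[0,1]$, the inverses of $1+\tau G_R$ and $1+\tau\bar B$ exist and are uniformly bounded. By the resolvent identity, their norms are at most $1+C\tau$, and they differ by at most $C\tau\|G_R-\bar B\|$, where $C$ depends only on $\mu$.

Let $\zeta_j$ solve (16) with $G_R$ in place of $B$. Telescoping the products of these inverses, we can fix $R$, depending only on $\mu$, so that $\|\zeta_j-z^j\|_\infty\le T_j$. Thus the $\zeta_j$ are nonnegative and bounded independently of the partition, and $\zeta_k\ge19+\log(1/\mu)$ on $I:=I_0$.

Extend $\zeta_j$ and $b$ by zero, and put

$$z_j^\circ:=\alpha\zeta_j,\qquad V_j(s):=\alpha\int_K\min\{s,t\}(\zeta_j-b)(t)\,dt.$$

Then $-V_j''=z_j^\circ-\alpha b$, $V_j(0)=0$, and $V_j$ is constant on $[2x_0,\infty)$. Also, $|V_j|\le C_0$ for some $C_0>0$ independent of the partition. Choose $\ell>2x_0$ with $C_0(\ell-2x_0)^{-1/2}\le\delta/2$. Let $\kappa$ equal $1$ on $[0,2x_0]$, vanish on $[\ell,\infty)$, and be affine in between. Define

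$$e_j^\circ:=\kappa V_j,\qquad q_j^\circ(s):=-\kappa'(s)V_j(s)+\int_s^\infty(\alpha b-b^\circ)\,dt.$$

Here $b^\circ$ is smooth, is supported in the interior of $K$, satisfies $0\le b^\circ\le130\alpha$, and is so close to $\alpha b$ in $L^1$ that $\|q_j^\circ\|_2\le\delta$. Since $(e_j^\circ)'=V_j'+\kappa'V_j$, the first equation of (20) holds.

Finally, choose a smooth $w^\circ\ge0$ that vanishes on $K$, equals $s^2$ near $0$ and on $[\ell,\infty)$, and is at least $C_0$ on $(0,\ell)\setminus K$ outside a set of measure at most $(\delta/C_0)^2$. Let $r^\circ:=[C_0-w^\circ]_+1_{(0,\ell)\setminus K}$, so that $\|r^\circ\|_2\le\delta$. On $K$, the second equation of (20) follows from the definition of $\zeta_j$ and from $\zeta_j\ge0$. Outside $K$, it follows from $w^\circ+e_{j+1}^\circ+r^\circ\ge0$. □

We next insert a small copy of this construction into a given problem on $(0,1)$. We call $(b,w)$ an *admissible pair with radius $\gamma\in(0,1)$* if $b\in C_c^\infty(0,1)$ and $w\in C^\infty([0,1])$ are nonnegative, $bw=0$, $w(1)=0$, and $w(x)=x^2$ on $[0,\gamma]$. For the obstacle $\psi:=A^{-1}b-w$, we then have $z_*=b$ and $u_*-\psi=w$. For the corresponding iteration (5), let

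$$\Lambda_k:=T_k^{-1/2}\sum_{j<k}\tau_j\|e_{j+1}'\|_{L^\infty(0,\gamma)}.$$

This quantity measures the influence of the given problem on the inserted copy.

**Lemma 6.** *If $(b,w)$ is admissible and $T_k\to\infty$, then $\Lambda_k\to0$.*

*Proof.* Let $a_j:=(2\Phi_j/\gamma)^{1/2}$, so that $|e_j(\gamma)|\le\gamma a_j$. On $(0,\gamma)$, we have $-e_j''=z_j\ge0$. Hence $e_j$ is concave there, and $e_j(x)\ge-a_jx$.

By Lemma 1, $\{a_j\}$ is non-increasing and $\sum_j\tau_ja_{j+1}^2<\infty$. Let $m_k:=T_k^{-1}\sum_{j<k}\tau_ja_{j+1}$. Applying the Cauchy–Schwarz inequality to the tail of this sum shows that $m_k=o(T_k^{-1/2})$. Monotonicity gives $a_k\le m_k$ and $\sum_{i=j}^{k-1}\tau_ia_{i+1}\le S_jm_k$. It then follows from (7) that $z_k(x)\le T_k[m_kx-x^2]_+$ on $(0,\gamma)$. Therefore

$$\|e_k'\|_{L^\infty(0,\gamma)}\le\frac{|e_k(\gamma)|}\gamma+\int_0^\gamma z_k\,dx\le m_k+\frac{T_km_k^3}6=o(T_k^{-1/2}).$$

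Since $\sum_{j<k}\tau_jT_{j+1}^{-1/2}\le2T_k^{1/2}$, the assertion follows. □

**Proposition 2.** *Let $\mu\in(0,1]$, $\alpha>0$, and $\gamma\in(0,1)$. There are $\varepsilon_0,C>0$, depending only on these numbers, with the following property. Suppose that $(b,w)$ is admissible with radius $\gamma$ and that*

$$\max_{j<k}\tau_j\le\mu^2T_k,\qquad\varepsilon:=T_k^{-1/2}\le\varepsilon_0,\qquad\Lambda_k\le\varepsilon_0.$$

*Then there is an admissible pair $(\tilde b,\tilde w)$, with multipliers $\tilde z_j$, such that*

$$\|\tilde b-b\|_\infty\le130\alpha,\qquad\|\tilde w-w\|_{W^{2,p}}\le C\varepsilon^{1/p}\ \ (1\le p<\infty),\qquad\|\tilde z_k\|_\infty\ge\alpha\Big(18+\log\frac1\mu\Big).$$

*Proof.* Apply Lemma 5 to the $\mu$-partition $(\varepsilon^2\tau_j)_{j<k}$. Take $\varepsilon_0<\min\{1,\gamma/\ell\}$ and set $J:=(0,\varepsilon\ell)$. Define $\tilde b:=b+b^\circ(\cdot/\varepsilon)$. Let $\tilde w:=\varepsilon^2w^\circ(\cdot/\varepsilon)$ on $J$ and $\tilde w:=w$ elsewhere. This pair is admissible and satisfies the first two estimates.

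By (5) and (20), the functions

$$\hat z_j:=z_j1_{(0,1)\setminus J}+z_j^\circ(\cdot/\varepsilon),\qquad\hat e_j:=e_j+\varepsilon^2e_j^\circ(\cdot/\varepsilon)$$

satisfy the hypotheses of Lemma 2 for $(\tilde b,\tilde w)$, with

$$r_j=\varepsilon^2r^\circ(\cdot/\varepsilon)-e_j1_J,\qquad\rho_j=z_j1_J+\big(\varepsilon q_j^\circ(\cdot/\varepsilon)\big)'.$$

On $J$, we have $|e_j|\le\varepsilon\ell\|e_j'\|_{L^\infty(0,\gamma)}$, and hence $z_j\le\ell\Lambda_k$ for $j\le k$ by (7). Using $|v(x)|\le\sqrt x\,\|v'\|_2$ for $v\in H_0^1(0,1)$, we obtain

$$\sum_{j<k}\tau_j\|r_{j+1}\|_2\le\varepsilon^{1/2}(\delta+\ell^{3/2}\Lambda_k),\qquad\|\rho_j\|_*\le\varepsilon^{3/2}(\delta+\ell^{5/2}\Lambda_k).$$

Decrease $\varepsilon_0$ so that $(\ell^{3/2}+\ell^{5/2})\varepsilon_0\le2\delta$. Lemma 2 then gives

$$\|\tilde z_k-\hat z_k\|_2\le4\delta\varepsilon^{1/2}=\alpha|\varepsilon I|^{1/2}.$$

Since $\hat z_k\ge\alpha(19+\log(1/\mu))$ on $\varepsilon I$, the last estimate follows. □

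### 4.3. Optimality of the upper bound

**Theorem 3.** *Let $k\ge1$ and $\sigma_0\ge\dots\ge\sigma_{k-1}>0$. There are an interval $\Omega=(0,L)$ and an obstacle $\psi\in C^\infty([0,L])\cap H_0^1(0,L)$ such that $z_*$ is smooth and nonzero, and iteration (5) with $z_0=0$ satisfies*

$$\|z_k\|_\infty\ge\frac{1+\log Q_k}{260}\,\|z_*\|_\infty.$$

*Proof.* Take an admissible pair with $b=0$. Its iterates vanish, so $\Lambda_k=0$. Apply Proposition 2 with $\alpha=1$, $\mu=Q_k^{-1/2}$, and the steps $L^2\tau_j$, where $L$ is large. We obtain a smooth problem on $(0,1)$ with $\|z_*\|_\infty\le130$ and $\|z_k\|_\infty\ge18+\frac12\log Q_k$. By (12), $z_*\ne0$.

Now replace $u_j$, $\psi$, and $z_j$ by $L^2u_j(\cdot/L)$, $L^2\psi(\cdot/L)$, and $z_j(\cdot/L)$. This gives the iteration on $(0,L)$ with the steps $\tau_j$ and leaves the maximum norms of all multipliers unchanged. □

**Theorem 4.** *For a non-increasing sequence $\{\sigma_k\}$ of positive numbers, the following statements are equivalent:*

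- (i) *$\{\sigma_k\}$ decreases geometrically, that is, there are $C>0$ and $q\in(0,1)$ such that $\sigma_k\le Cq^{k-j}\sigma_j$ for all $j\le k$;*
- (ii) *$\sup_kQ_k<\infty$;*
- (iii) *for every problem (1) with $z_*\in L^\infty(\Omega)$, in any dimension, iteration (5) with $z_0=0$ satisfies $\sup_k\|z_k\|_\infty<\infty$.*

*If these statements fail, then there is an obstacle on $(0,1)$ such that $\psi\in W^{2,p}(0,1)$ for all $p<\infty$, $z_*\in C([0,1])$, and $\sup_k\|z_k\|_\infty=\infty$.*

*Proof.* Statement (i) gives $Q_k\le C/(1-q)$. Conversely, let $Q_k\le C$ for all $k$, where $C>1$, and put $q:=1-1/C$. Then $T_k=T_{k+1}-\tau_k\le qT_{k+1}$. Hence $\tau_j\le T_{j+1}\le q^{k-j}T_{k+1}\le Cq^{k-j}\tau_k$, which is (i). Theorem 1 shows that (ii) implies (iii).

It remains to construct the counterexample when $\sup_kQ_k=\infty$. Let $\mathcal P$ be the closure of the admissible pairs in the Fréchet space $C([0,1])\times\bigcap_{p<\infty}W^{2,p}(0,1)$. Every $(b,w)\in\mathcal P$ satisfies $b\ge0$, $0\le w\in H_0^1(0,1)$, and $bw=0$. It therefore defines a problem with $\psi=A^{-1}b-w$ and $z_*=b$.

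For a positive integer $m$, let $\mathcal O_m$ be the set of pairs in $\mathcal P$ for which $\|z_k\|_\infty>m$ for some $k$. By Lemma 2, $z_k\in L^2(0,1)$ depends continuously on $(b,w)$. The maximum norm is lower semicontinuous on $L^2(0,1)$, so $\mathcal O_m$ is open.

To prove that $\mathcal O_m$ is dense, take an admissible pair and $\alpha>0$. Choose $\mu$ with $\alpha\log(1/\mu)>m$. There are arbitrarily large $k$ with $Q_k\ge\mu^{-2}$, that is, with $\max_{j<k}\tau_j\le\mu^2T_k$. Moreover, $T_k\ge k\tau_0\to\infty$, and $\Lambda_k\to0$ by Lemma 6. Proposition 2 thus provides pairs $(\tilde b,\tilde w)\in\mathcal O_m$ with $\|\tilde b-b\|_\infty\le130\alpha$ and $\tilde w\to w$ in every $W^{2,p}$. Since $\alpha$ is arbitrary, $\mathcal O_m$ is dense.

By Baire's theorem, $\bigcap_m\mathcal O_m$ is nonempty, and each of its elements is a counterexample. □

## 5. Applications

**Example 1** We apply Algorithm 2 of [13] to problem (1). We use the exact Hessian, exact solutions of (4), and the norm $\|u\|_W^2:=a(u,u)/2$. For the obstacle problem in [13], this is the usual norm $\|\nabla u\|_2^2$.

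The full step $p_k$ minimizes the merit functional of [13] and decreases it by at least $a(p_k,p_k)/2$. Hence the line search accepts it, and the derivative of the merit functional vanishes at the new point. Consequently, the parameter rule gives $\sigma_{k+1}\le\sigma_k/2$, and one of Steps 1–3 of the multiplier update is performed. Each of these steps reduces to (2).

Suppose that $z_*\in L^\infty(\Omega)$ and

$$z_{\max}\ge\|z_0\|_\infty+E\|z_*\|_\infty.$$

By Theorem 1 and induction, the safeguard never acts, and

$$\|u_{k+1}-u_*\|_\infty\le\sigma_k\big(\|z_0\|_\infty+E\|z_*\|_\infty\big).$$

The constant $E$ in Theorem 1 cannot be replaced by $1$. Let $\Omega=(-3,3)$, $A=-d^2/dx^2$, $g=0$, and $\psi=(9-x^2)/2$, so that $z_*=1$. For $z_0=0$, $\sigma_0=1$, and $\sigma_1=1/2$, substitution into (5) gives

$$z_1=1-\frac{\cosh x}{\cosh3},\qquad z_2=1+\frac{\cosh x}{\cosh3}-\frac{2\cosh(\sqrt2x)}{\cosh(3\sqrt2)},\qquad z_2(0)>1.04.$$

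**Example 2** Proposition 1 also applies to objectives of the form $\frac12a(u,u)+\int_\Omega\phi(u)\,dx$. For these, the stabilized SQP iteration differs from the method of multipliers. With full steps and no truncation, it reads

$$Au_{k+1}+g_k=z_{k+1}=[z_k-\tau_k(u_{k+1}-\psi)]_+,\qquad g_k:=\phi'(u_k)+\phi''(u_k)(u_{k+1}-u_k).$$

Suppose that $A\psi+g_j\le F$ for $j<k$, where $F\ge0$ is a constant. Proposition 1 with $w=0$, $e_j=u_j-\psi$, and $m=k-1$ gives $\|z_k\|_\infty\le\|z_0\|_\infty+\Gamma_kF$.

We verify the hypothesis for the nonconvex Bratu problem (73) of [13]. There $\Omega=(0,1)^2$, $A=-2\Delta$, $\phi(u)=-0.3e^{-u}$, and $\psi=[0.1-30s_1^4-30s_2^4]_+$ with $s_i:=x_i-1/2$. Let $u_0=z_0=0$, $\sigma_0\le1/2$, and $\sigma_{k+1}\le\sigma_k/2$.

If $u_k\ge-1$, then the subproblem is strongly convex, and

$$g_k=0.3e^{-u_k}(1+u_k-u_{k+1})\le0.3\,(1+e\,[-u_{k+1}]_+).$$

On $\{u_{k+1}<-1\}$, it follows that $z_{k+1}\ge2|u_{k+1}|\ge g_k$. Testing with $[-1-u_{k+1}]_+$ gives $u_{k+1}\ge-1$. By induction, $g_k<1.12$ for all $k$. Kato's inequality gives $A\psi\le720(s_1^2+s_2^2)1_{\{\psi>0\}}<58.8$. Thus we may take $F=60$, and $0\le z_k\le97$ for all $k$.

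**Example 3** Let $\Omega$ be a finite set with positive weights, and let

$$a(u,v)=\sum_{x,y}J_{xy}(u_x-u_y)(v_x-v_y)+\sum_xc_xu_xv_x$$

be positive definite, with $J_{xy}\ge0$ and $c_x\ge0$. The five-point Laplacian has this form. The inequality in (8) remains true because $\nabla\chi_\varepsilon$ is monotone and vanishes at $0$. Apart from this inequality, the proofs of (12) and (15) use only the symmetry and positive definiteness of $a$. Both estimates therefore hold for such discretizations, with the same constants on every mesh.

## 6. Concluding remarks

For problem (1) with a bounded multiplier, exact subproblems, $z_0=0$, and non-increasing parameters, the worst ratio $\|z_k\|_\infty/\|z_*\|_\infty$ has order $1+\log Q_k$. A box safeguard can be guaranteed to stay idle exactly when the parameters decrease geometrically.

We have not determined the best constants in Theorems 1 and 3. The interval and the obstacle in Theorem 3 depend on $k$, and for a fixed problem we have proved unboundedness without a rate. We do not know whether unboundedness can occur for a fixed obstacle in $W^{2,\infty}$. The upper bounds rely on a maximum principle, so they do not cover state constrained control problems.

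## Appendix A.

*Proof of Lemma 1.* Define $\Phi(z):=\frac12(A^{-1}(z-z_*),z-z_*)+(w,z)$ for $z\ge0$, and $\Phi(z):=\infty$ otherwise. This functional is convex and nonnegative on $L^2(\Omega)$, with $\Phi(z_*)=0$ and $\Phi(z_j)=\Phi_j$. By (5), $y_{j+1}:=(z_j-z_{j+1})/\tau_j$ belongs to $\partial\Phi(z_{j+1})$. The subgradient inequality, tested at $z_j$ and at $z_*$, gives

$$\Phi(z_j)-\Phi(z_{j+1})\ge\tau_j\|y_{j+1}\|_2^2,\tag{A.1}$$

$$2\tau_j\Phi_{j+1}+\tau_j^2\|y_{j+1}\|_2^2\le\|z_j-z_*\|_2^2-\|z_{j+1}-z_*\|_2^2.\tag{A.2}$$

These inequalities prove the first two assertions.

The monotonicity of $\partial\Phi$ gives $(y_j-y_{j+1},y_{j+1})\ge0$, so $\|y_j\|_2$ is non-increasing. Hence (A.1) implies $\Phi_{j+1}\ge S_{j+1}\|y_k\|_2^2$ for $j<k$. Summing (A.2) yields

$$\|z_0-z_*\|_2^2\ge\sum_{j<k}(2\tau_jS_{j+1}+\tau_j^2)\|y_k\|_2^2=T_k^2\|y_k\|_2^2,$$

which is the last assertion. □

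*Proof of Lemma 2.* Let $d_j:=\hat z_j-z_j$ and $p_j:=\hat e_j-e_j$. Since $Ap_j=d_j+\rho_j$, we have $(d_j,p_j)=a(p_j,p_j)-\langle\rho_j,p_j\rangle\ge-\frac14\|\rho_j\|_*^2$. The firm nonexpansiveness of $[\cdot]_+$ therefore gives

$$\|d_{j+1}\|_2^2\le\big(d_{j+1},d_j-\tau_j(p_{j+1}+r_{j+1})\big)\le\|d_{j+1}\|_2\big(\|d_j\|_2+\tau_j\|r_{j+1}\|_2\big)+\tfrac14\tau_j\|\rho_{j+1}\|_*^2.$$

By Young's inequality,

$$\|d_{j+1}\|_2^2\le\big(\|d_j\|_2+\tau_j\|r_{j+1}\|_2\big)^2+\tau_j\|\rho_{j+1}\|_*^2.$$

The assertion follows by induction, because $(x+\sqrt s)^2+t\le(x+\sqrt{s+t})^2$ for $x,s,t\ge0$. □
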